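# Luck and Eclipses: When Winner-Take-All Holds in the Training Dynamics of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Jiang, Gong and Morcos describe training as a winner-take-all competition among student nodes, assuming that teacher nodes overlap little. Their theorems start near the solution. We ask what a node that has already won does to the nodes still competing. We answer this for two-layer ReLU networks with Gaussian inputs, teacher nodes in arbitrary directions and a large negative bias. A winner does not simply remove its teacher node from the problem: it relays the attraction of the nodes that are still missing. The dynamics is therefore governed by shortest paths, where a step of angle $\theta$ costs $\tan^2(\theta/2)$. If the successive shortest paths are single steps, gradient flow recovers the teacher exactly, needs no over-parameterization, and assigns nodes by the stable matching of the initial angles. Otherwise a second student node is drawn to a node that has already been learned. This *eclipse* creates a spurious local minimum at equal widths for every scalar teacher with at least two nodes. For random initialization it is exponentially unlikely in the input dimension.

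## 1 Introduction

Which hidden node of a network ends up learning which feature? Can this be read off from the initialization? When does training spend two nodes on one feature and miss another?

Tian et al. [1] proposed a picture in the teacher-student setting. Teacher nodes have small activation regions that barely overlap, as suggested by the mostly negative BatchNorm biases of trained VGG models. Student nodes that start close to them converge quickly, and the fan-out weights of the others vanish. The theorems of [1] assume that every teacher node has such a lucky student node from the start.

We remove that assumption and follow gradient flow from a generic initialization, in the limit of small overlap. The teacher may have any number of nodes in any pairwise non-parallel directions, with fan-out weights of any sign. Both layers are trained together. The results are as follows.

**Winner-take-all.** We give an exact geometric criterion for winner-take-all (Theorems 1 and 2). When it holds, the teacher is recovered at every student width $n$ that is at least the teacher width $m$. The assignment is greedy, and we find each learning time up to a factor $1+o(1)$.

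Greedy assignment is known for *orthogonal* targets. Ren et al. [2] prove it for even activations of high information exponent with logarithmic over-parameterization, using deflation as in [3]. Yarotsky et al. [4] prove it for diagonal tensors at vanishing initialization. These are the closest results to Theorem 1. Unlike ours, the result of [2] covers SGD in polynomial time. For non-orthogonal ReLU teachers, the guarantees we know for gradient flow are local [5], need very large width [6], or concern two nodes [7]. Correlated teachers can also attract students to an averaged direction [8].

**Eclipses.** In [2, 4], a learned component drops out of the problem to leading order. For ReLU nodes this can fail however small the overlap is, even when the teacher is orthonormal. A learned node that lies between a student node and its target can capture that student node.

**Spurious minima.** With a scalar output and no spare node, a capture in the last round is permanent (Theorem 3). This gives a spurious local minimum for *every* teacher with $m\ge2$, together with an explicit open set of initializations that are trapped. For bias-free networks, spurious minima are known for special teachers [9, 10], and there are none for two unit nodes at an acute angle [7]. Sandbrink et al. [11] observe minima where two students share a teacher node, in a bias-free model with opposite output signs.

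**Luck and lottery tickets.** If teacher nodes are at least an angle $\alpha$ apart, dimension $d\gg\alpha^{-2}\log n$ makes success likely, and the scale $\alpha^{-2}$ is sharp (Corollary 1). Success rates in the experiments of [11] also rise with dimension and separation. The pruned and rewound network [12] is the fastest subnetwork without an eclipse, for all teacher nodes at once (Corollary 2). We also compute the mean rank measured in [1] (Corollary 3).

## 2 Mathematical Framework

**Notation.** Let $d\ge2$, $x\sim\mathcal N(0,I_d)$, and let $\sigma$ be the ReLU. All nodes have the same fixed bias $-b<0$. For a unit vector $w$, put
$$\phi_w(x)=\sigma(w^Tx-b)/\sqrt{\ell},\qquad \ell=\mathbb E\,\sigma(x_1-b)^2 .$$
The teacher has unit weights $u_1,\dots,u_m$ and nonzero fan-out vectors $v_1^*,\dots,v_m^*$. The student has $n\ge m$ unit weights $w_j$ and fan-out vectors $v_j$. The initial values $w_j^0,v_j^0$ are arbitrary, subject to one assumption.

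**Assumption 1.** No two of the vectors $u_1,\dots,u_m,w_1^0,\dots,w_n^0$ are parallel.

**Objective.** We run gradient flow on
$$J=\tfrac12\Big\|\sum_j v_j\phi_{w_j}-\sum_a v_a^*\phi_{u_a}\Big\|_{L^2}^2 ,$$
keeping each $w_j$ on the unit sphere, as [1] does to model BatchNorm. The overlaps
$$k(w,u)=\mathbb E\,\phi_w\phi_u,\qquad h(w,u)=\mathbb P(w^Tx>b,\ u^Tx>b)/\ell$$
depend only on the angle $\theta$ between $w$ and $u$, so we also write $k(\theta)$ and $h(\theta)$. With gradients taken on the sphere, the flow is
$$\dot v_j=R(w_j),\qquad \dot w_j=\nabla\langle v_j,R\rangle(w_j),\qquad R(y)=\sum_av_a^*k(y,u_a)-\sum_jv_jk(y,w_j).\tag{1}$$
Lemma 1 gives $\nabla_wk(w,u)=h(w,u)(I-ww^T)u$. Hence (1) is the projected two-layer matrix dynamics of [1], with time rescaled by $\ell$. Their separation of expectations is not needed here.

**Small overlap.** We fix the teacher and the initialization and let $b\to\infty$. Define
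$$c(\theta)=\tan^2(\theta/2),\qquad c(w,u)=c(\angle(w,u))=\frac{1-w^Tu}{1+w^Tu}.$$
For $0<\theta<\pi$, both $k(\theta)$ and $h(\theta)/h(0)$ equal $e^{-b^2c(\theta)/2}$ up to powers of $b$. The small overlap assumption of [1] therefore holds, with constants tending to zero.

One expects the closest student-teacher pair to converge first. Our question concerns what happens next:

> *Once a teacher node has been learned, is it invisible to the remaining student nodes?*

It is not. A missing node $u'$ tilts the winner at $u$ by about $k(u,u')$. The tilt leaves a residual around $u$, which a student at $w$ feels with strength about $k(w,u)k(u,u')$. This exceeds the direct signal $k(w,u')$ when
$$c(w,u)+c(u,u')<c(w,u').\tag{2}$$
Since $c$ is not a metric, (2) can occur. For example, it holds if $u\perp u'$, $w\perp u$ and $w^Tu'<-1/3$.

**Routes.** Let $M\subsetneq[m]$ be a set of *learned* teacher nodes. A *route* from $y$ is a sequence $y,u_{a_1},\dots,u_{a_q}$ with distinct indices, where $a_1,\dots,a_{q-1}\in M$ and $a_q\notin M$. Its cost is the sum of $c$ over its steps. It is *direct* if $q=1$.

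Start with $M=\emptyset$ and all students *free*. In each round, find the cheapest route from the initial position of a free student. If it is unique and direct, say from $w_j^0$ to $u_a$, set $j(a)=j$, add $a$ to $M$, and remove $j$ from the free students.

- The initialization is **clear** if all $m$ rounds are completed in this way.
- It is **eclipsed in round $s$** if the earlier rounds are completed and the cheapest route in round $s$ is unique and not direct.

For almost all directions $(u_a),(w_j^0)$, one of these cases holds. Indeed, the cost difference of two routes is a rational function. It is nonzero because it blows up when a step used by only one of them becomes antipodal.

In the clear case, $a\mapsto j(a)$ repeatedly pairs the closest available student and teacher nodes. It is thus the stable matching [13] when both sides prefer smaller angles.

## 3 Analysis on the Dynamics

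All proofs are in the Appendix. Throughout, $o(1)$ refers to $b\to\infty$.

### 3.1 Winner-take-all without eclipses

**Theorem 1 (Stable Matching).** *Suppose the initialization is clear. Put $\theta_a=\angle(w^0_{j(a)},u_a)$ and*
$$T_a=\frac{\pi\,e^{b^2\tan^2(\theta_a/2)}}{4b^2\,|v_a^*|^2\cos^8(\theta_a/2)}.$$
*For all sufficiently large $b$:*

1. *As $t\to\infty$, $(w_{j(a)},v_{j(a)})\to(u_a,v_a^*)$ for every $a$, and $v_j\to0$ for every unassigned $j$. The convergence is exponential.*
2. *For fixed $\eta\in(0,1)$, $w_{j(a)}=w_{j(a)}^0+o(1)$ uniformly for $t\le(1-\eta)T_a$, and $w_{j(a)}=u_a+o(1)$ uniformly for $t\ge(1+\eta)T_a$.*
3. *Unassigned directions stay within $o(1)$ of their initial values. The angle between any two students is bounded below, uniformly in $t$ and $b$.*

**Comparison with the local theory.** Part 1 is the conclusion of Theorem 5 in [1]. Here no student has to start near a teacher node, and the initial fan-out weights may have the wrong signs. Up to powers of $b$, the time $T_a$ is the inverse square of the winner's initial overlap.

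### 3.2 Effects of an eclipse

**Theorem 2 (Capture).** *Suppose the initialization is eclipsed, with cheapest route $w_i^0,u_{a_1},\dots,u_{a_q}$, and that $\langle v^*_{a_l},v^*_{a_{l+1}}\rangle\ne0$ for $l<q$. For all sufficiently large $b$, there is a time at which both $w_i$ and $w_{j(a_1)}$ are within angle $(\log b)^{1/4}/b$ of $u_{a_1}$.*

**The criterion is exact.** Suppose no two teacher fan-out vectors are orthogonal, as is automatic for scalar outputs. For almost all directions, Theorems 1 and 2 show that the students stay uniformly separated as $b\to\infty$ if and only if the initialization is clear.

**Theorem 3 (Permanent Trap).** *Let the output be scalar and $n=m\ge2$. If the initialization is eclipsed in round $m$, then for all sufficiently large $b$ the two students of Theorem 2 remain within $o(1)$ of $u_{a_1}$ from that time on, and*
$$\inf_{t\ge0}J=\tfrac12(v_{a_q}^*)^2+o(1).$$
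*Every teacher with pairwise non-parallel nodes has a nonempty open set of such initializations. For all sufficiently large $b$, its loss has a local minimum that is not global.*

**Two nodes.** For scalar outputs and $n=m=2$, the theorems decide almost every initialization. The closest pair converges first, at a teacher node $u$. The other student, starting at $w$, then fails to learn the other node $u'$ exactly when (2) holds.

### 3.3 Random initialization and lottery tickets

In Corollaries 1 and 3, the $w_j^0$ are independent and uniform on the sphere. *Failure* means that $J$ does not tend to zero.

**Corollary 1 (Probability of Failure).**

1. *If all angles between teacher nodes are at least $\alpha$, then*
$$\limsup_{b\to\infty}\mathbb P(\text{failure})\le\mathbb P(\text{not clear})\le2nm^2e^{-(d-1)\alpha^2/3200}.$$
2. *For scalar outputs, $n=m=2$ and teacher angle $z/\sqrt d$ with $z>0$ fixed,*
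$$\lim_{d\to\infty}\lim_{b\to\infty}\mathbb P(\text{failure})=\mathbb P\big(\mathcal N(0,1)>z/8\big).$$

Part 1 allows $n=m$ with $m$ exponentially large in $d$.

**Corollary 2 (Optimal Ticket).** *Suppose the initialization is clear and the $mn$ initial student-teacher angles are distinct. Keep the $m$ students with the largest final fan-out norms and rewind them. This subnetwork is clear, with the same assignment and the same times $T_a$. Any other clear subnetwork $S$ has matched angles $\theta_a^S\ge\theta_a$ for all $a$. Some inequality is strict unless $S$ contains all the winners.*

**Reinitialization.** In the picture of [1], a reinitialized ticket is likely to miss some teacher nodes. In our regime and in high dimension, it is likely to recover all of them, by Corollary 1. The advantage of the rewound ticket is its speed.

**Corollary 3 (Mean Rank).** *Let the teacher be orthonormal. Let $r_a$ count the students initially closer to $u_a$ than its partner in the stable matching. If $d\to\infty$ and then $m\to\infty$ with $n/m\to\chi>1$, then*
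$$\mathbb E\Big[\frac1m\sum_ar_a\Big]\to\chi\log\frac{\chi}{\chi-1}-1 .$$

At the tenfold over-parameterization used in [1], this limit is about $0.054$.

## 4 Conclusion and Future Work

With small overlap, training a two-layer ReLU network reduces to a sequence of shortest path problems. Direct paths give winner-take-all and exact recovery. A path through a learned node gives a capture, which can be permanent.

The results concern the population loss with a shared, untrained bias. They are asymptotic: we do not bound how large $b$ must be, and the training time is exponential in $b^2$. It remains to treat trained biases and deeper networks, and to follow the flow after a capture when other free students remain.

## References

[1] Y. Tian, T. Jiang, Q. Gong, A. Morcos. Luck matters: Understanding training dynamics of deep ReLU networks. arXiv:1905.13405, 2019.

[2] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

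[3] R. Ge, Y. Ren, X. Wang, M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.

[4] D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

[5] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

[6] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Mathematical Programming, 2022.

[7] B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

[8] B. Şimşek, A. Bendjeddou, D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. AISTATS, 2025.

[9] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

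[10] J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

[11] K. J. Sandbrink, F. Martinelli, A. van Meegen, W. Gerstner, J. Brea. Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595, 2026.

[12] J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. ICLR, 2019.

[13] D. Gale, L. S. Shapley. College admissions and the stability of marriage. American Mathematical Monthly, 1962.

[14] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. IRE Transactions on Information Theory, 1958.

[15] K. Ball. An elementary introduction to modern convex geometry. In Flavors of Geometry, 1997.

[16] D. Gale, M. Sotomayor. Some remarks on the stable matching problem. Discrete Applied Mathematics, 1985.

[17] D. Ahlberg, M. Deijfen, M. Sfragara. Mean field stable matchings. arXiv:2406.04911, 2024.

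## 5 Appendix: Proofs

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the teacher and the initialization, but not on $b$ or $t$. A quantity is *tiny* if it is $O(e^{-\gamma b^2})$ for some constant $\gamma>0$. Multiplying a tiny quantity by a power of $b$ leaves it tiny. Put
$$N=b^2/2,\qquad r=(\log b)^{1/4},\qquad \lambda(\theta)=Nc'(\theta).$$
For $\theta$ bounded away from $\pi$, we have $\lambda\asymp b^2\theta$.

Fix a constant $\Lambda$ that exceeds every $c(u_a,u_{a'})$ and every $c(w_j^0,u_a)$ by at least $2$. Define
$$\hat c=\min(c,\Lambda),\qquad \kappa=(1+N\hat c)e^{-N\hat c}.$$
The function $\kappa$ is tiny at every fixed positive angle. Also, $\log\kappa$ is $O(N)$-Lipschitz, so displacements of size $b^{-10}$ change $\kappa$ by a factor $1+o(1)$.

### 5.1 Lemmas

**Lemma 1 (Kernel).** *With $Z=e^{-N}/(2\pi\ell)$,*
$$h(\theta)=Z\int_\theta^\pi e^{-Nc(s)}ds,\qquad k'(\theta)=-h(\theta)\sin\theta .$$
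*Moreover $k\le2h$, and $h_0:=h(0)\sim N$. The function $k(y,u)$ has Lipschitz second derivatives, and its derivatives of order $l\le3$ are $O(b^l\kappa(y,u))$. Uniformly for $r/b\le\theta\le\theta_{\max}<\pi$, the following hold with relative error $O((b\theta)^{-2})$:*
$$|k'|\approx\sqrt{2/\pi}\;b\cos^4(\theta/2)\,e^{-Nc},\qquad k'\approx-\lambda k,\qquad k''\approx-\lambda k'.\tag{3}$$

*Proof.* Write $k(\theta)=K(\cos\theta)$. Price's identity [14] says that $\partial_\rho\mathbb E f(X)g(Y)=\mathbb Ef'(X)g'(Y)$ for standard Gaussians with correlation $\rho\in(-1,1)$. It gives $K'=h$. A second application shows that $\ell K''$ is their joint density at $(b,b)$, so
$$K''=Ze^{-Nc}/\sin\theta .$$
Since $K(-1)=K'(-1)=0$, we obtain the two formulas and
$$k(\theta)=\int_\theta^\pi h(s)\sin s\,ds=Z\int_\theta^\pi(\cos\theta-\cos s)e^{-Nc(s)}ds .$$
In particular $k\le2h$. Gaussian tail expansions give $Z=(1+O(b^{-2}))\,b^3/\sqrt{8\pi}$ and $h_0\sim N$.

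The function $c$ is convex with $c(0)=0$, hence superadditive, so $h\le h_0e^{-Nc}$. From $\sin s\le2c'(s)$ we get $k\lesssim e^{-Nc}$. From $c'\sin\theta=2c$ we get $|K'''|\sin^3\theta\le Z(1+2Nc)e^{-Nc}$.

The first derivatives of $y^Tu$ are $O(\sin\theta)$, its higher derivatives are bounded, and $\sin\theta\le2\sqrt c$. The chain rule now gives the derivative bounds for $0<\theta<\pi$. Second derivatives extend continuously to the endpoints because $K''\sin^2\theta\to0$ there.

For (3), substitute $s=\theta+z/\lambda$. Then $N(c(s)-c(\theta))\ge z$ everywhere, and this exponent equals $z+O(z^2(b\theta)^{-2})$ for $s\le(\theta_{\max}+\pi)/2$. Also, $\cos\theta-\cos s=(z/\lambda)\sin\theta\,(1+O(z(b\theta)^{-2}))$. Therefore
$$h\approx Ze^{-Nc}/\lambda,\qquad k\approx Ze^{-Nc}\sin\theta/\lambda^2 .$$
Finally, use $k''=Ze^{-Nc}\sin\theta-h\cos\theta$ and $\sin\theta/c'=2\cos^4(\theta/2)$. ∎

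The flow (1) exists for all time, since its vector field is locally Lipschitz and $|\dot v_j|\lesssim1+\max_l|v_l|$.

We now fix a round with learned set $M$, and relabel the students so that $j(a)=a$ for $a\in M$. Let $D_a=0$ for $a\notin M$. For $a\in M$, let $D_a$ be the cost of the cheapest route from $u_a$. Then
$$D_a\le c(u_a,u_{a'})+D_{a'},\tag{4}$$
and the cheapest route from $y$ costs $\Phi(y)=\min_a\,(c(y,u_a)+D_a)$.

Assume that the cheapest route of this round is unique. If it is not direct, assume the condition on fan-out vectors in Theorem 2. Let $i$ be its student and $u_p$ its first teacher node. We use polar coordinates $y=\exp_{u_p}(\theta\omega)$, with $\omega$ a unit tangent vector, and write $(\theta_0,\omega_0)$ for the coordinates of $w_i^0$. For a learned node $a$ on the route, let $a^+$ be its successor and let $\nu_a$ be the unit tangent vector at $u_a$ pointing to $u_{a^+}$.

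**Lemma 2 (A route stays cheapest along its first step).** *For small fixed $\eta>0$, let*
$$\mathcal T=\{0\le\theta\le\theta_0+\eta,\ |\omega-\omega_0|\le\eta\}.$$
*For each $a\ne p$, the gap*
$$g(y)=c(y,u_a)+D_a-c(y,u_p)-D_p$$
*satisfies $g\gtrsim\theta$ on $\mathcal T$. If $p\notin M$, then $g\gtrsim1$. If $p\in M$, then $-\langle\omega,\nu_p\rangle\gtrsim1$ on $\mathcal T$. The sector $\mathcal T$ contains no teacher node other than $u_p$, and no initial position of another free student.*

*Proof.* We first show that positivity of $g$ propagates inward along each ray, as long as $\theta>0$. Put $B=D_p-D_a$, $t=\tan(\theta/2)$ and $s=\tan(\angle(u_p,u_a)/2)$. Let $\psi$ be the angle at $u_p$ between $y$ and $u_a$. The spherical cosine law gives
$$c(y,u_a)=\frac{t^2+s^2-2st\cos\psi}{1+s^2t^2+2st\cos\psi}.$$
If $B\ge0$, then $g(y)>0$ is equivalent to
$$\cos\psi<\frac{s^2-B}{2st(1+t^2+B)}-\frac{st\,(t^2+B)}{2(1+t^2+B)}.\tag{5}$$
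By (4), $B\le s^2$, so the right side decreases in $t$, as required.

Now let $B<0$, and let $y$ be obtained by moving a point $w$ inward by an angle $\tau$. If $\angle(y,u_a)\ge\theta$, then $g(y)\ge-B>0$. Otherwise, the triangle inequality for angles and the convexity of $c$ give
$$g(w)\le c(\angle(y,u_a)+\tau)-c(\theta+\tau)-B\le g(y).$$

By uniqueness of the route, $g>0$ near $w_i^0$. Hence $g>0$ on $\mathcal T\setminus\{u_p\}$. At the apex, $g(u_p)=s^2-B$, which is positive if $p\notin M$. If it vanishes, as it does for $a=p^+$, then (5) forces $\cos\psi<0$. In that case the radial derivative of $g$ at $u_p$ is $-c'(\angle(u_p,u_a))\cos\psi>0$. Compactness gives the stated bounds.

By (4), $g(u_a)\le0$, so $u_a\notin\mathcal T$. For small $\eta$, the function $\Phi$ on $\mathcal T$ is strictly below $\Phi(w_j^0)$ for every other free $j$. ∎

The tilt of the winners can be much larger than the signal reaching a free student. We therefore expand around their exact equilibrium.

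**Lemma 3 (Equilibrium of the winners).** *The network made of the students in $M$ alone has a critical point $(\bar v_a,\bar w_a)_{a\in M}$, with $\bar w_a=\exp_{u_a}\xi_a$, such that*
$$e_a:=\max(|\bar v_a-v_a^*|,\ b|\xi_a|)\le b^{O(1)}e^{-ND_a}.$$

*Proof.* Minimize its loss over the compact set where all $e_a\le b^{-10}$. On this set the loss equals a constant, plus a tiny term, plus half the sum over $a\in M$ of
$$\|v_a\phi_{w_a}-v_a^*\phi_{u_a}\|^2=|v_a-v_a^*|^2+2\langle v_a,v_a^*\rangle(1-k(w_a,u_a))\asymp e_a^2.\tag{6}$$
A minimizer thus has tiny $e_a$. It is interior, and hence critical.

For $a\in M$, define $G_a=v_a^*k(\cdot,u_a)-\bar v_ak(\cdot,\bar w_a)$. For $a\notin M$, define $G_a=v_a^*k(\cdot,u_a)$ and $e_a=1$. Put
$$\bar R=\sum_aG_a,\qquad E_a=\bar R-G_a .$$
Lemma 1 gives
$$|\nabla^lG_a(y)|\lesssim b^le_a\,\kappa(y,u_a),\qquad l=0,1,2.\tag{7}$$
For $a\in M$, the critical point equations are
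$$\bar v_a=v_a^*k(|\xi_a|)+E_a(\bar w_a),\qquad \big(h_0|v_a^*|^2I+\text{tiny}\big)\,\xi_a=\nabla\langle\bar v_a,E_a\rangle(\bar w_a).\tag{8}$$
Since $1-k(|\xi_a|)=O(e_a^2)$, they imply $e_a\lesssim\sum_{a'\ne a}\kappa(u_a,u_{a'})e_{a'}$.

Iterate this inequality a fixed, large number of times, stopping each walk when it leaves $M$. A walk that leaves $M$ costs at least $D_a$, and so does any sufficiently long walk. This proves the bound. ∎

We say that a function $G$ *points at* $u_a$ on a set if, with $\theta=\angle(y,u_a)$,
$$\log|G|=-N(c(\theta)+D_a)+O(\log b),\qquad \nabla G=-\lambda\,G\otimes\nabla\theta+O\big(\lambda|G|(b\theta)^{-2}\big).\tag{9}$$

**Lemma 4 (Relay).** *The residual $\bar R$ points at $u_p$ on $\mathcal T\cap\{\theta\ge r/b\}$. If $p\notin M$, then $\bar R=(v_p^*+\text{tiny})\,k(\theta)$ there.*

*If $p\in M$, put $A=|G_{p^+}(u_p)|$. Then $|\bar R|\asymp A|k'(\theta)|$ there, and*
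$$\xi_p=\tau\,(\nu_p+O(b^{-2})),\qquad|\tau|\asymp A,\qquad|\bar v_p-v_p^*|\lesssim A\tag{10}$$
*for some scalar $\tau$. In a fixed neighborhood of $u_p$, the function $G_{p^+}$ points at $u_{p^+}$, and both $E_p-G_{p^+}$ and its gradient are tiny multiples of $|G_{p^+}|$.*

*Proof.* We prove the following claim by backward induction along the route. For each node $a$ on it, $G_a$ points at $u_a$ and has direction $\pm v_a^*/|v_a^*|+o(1)$. In polar coordinates about $u_a$, this holds for $r/b\le\theta\le\theta_{\max}$. When $a\in M$, we also require $-\langle\omega,\nu_a\rangle\gtrsim1$.

For the last node, the claim follows from (3). Now let $a\in M$ and assume the claim for $a^+$.

If $a^+\in M$, skipping it makes the route more expensive. By (5) with $B=s^2$, the route then has an obtuse angle at $u_{a^+}$. So the claim for $a^+$ applies near $u_a$, whether or not $a^+$ is learned.

Uniqueness of the route gives $c(u_a,u_{a'})+D_{a'}>D_a$ for $a'\ne a,a^+$. By (7) and Lemma 3, $E_a-G_{a^+}$ and its gradient are therefore tiny multiples of $|G_{a^+}|$ near $u_a$. Put $A_a=|G_{a^+}(u_a)|$, so that $\log A_a=-ND_a+O(\log b)$.

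Since $\langle v_a^*,v^*_{a^+}\rangle\ne0$, we have $|\langle\bar v_a,G_{a^+}(\bar w_a)\rangle|\asymp A_a$. Substituting (9) in (8) gives (10), with $a$ and $A_a$ in place of $p$ and $A$.

Taylor expansion in $\xi_a$ gives, for all $y$,
$$G_a(y)=(v_a^*-\bar v_a)\,k(\theta)-\bar v_a|k'(\theta)|\,\langle\omega,\xi_a\rangle+O(b^2|\xi_a|^2\kappa).\tag{11}$$
The gradient of the remainder is $O(b^3|\xi_a|^2\kappa)$. In the region of the claim, the second term has size $\asymp A_a|k'|$. The first term is smaller by a factor $O(1/\lambda)$, and the remainder by a tiny factor.

By (3), both explicit terms satisfy the gradient estimate in (9). For the second term we also use
$$|\nabla\langle\omega,\xi_a\rangle|\lesssim A_a/\theta\asymp A_a\lambda(b\theta)^{-2}.$$
This completes the induction.

Finally, work on $\mathcal T\cap\{\theta\ge r/b\}$. By Lemmas 2 and 3 and (7), every $G_a$ with $a\ne p$, and its gradient, is at most $b^{O(1)}e^{-\gamma N\theta}|G_p|$ for some $\gamma>0$. This factor is smaller than every power of $1/b$. If $p\notin M$, the bound $g\gtrsim1$ replaces it by a tiny factor. ∎

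We measure the distance from equilibrium by
$$\delta_j=\begin{cases}\max(|v_j-\bar v_j|,\ b\,\angle(w_j,\bar w_j)),&j\in M,\\ |v_j|,&j\text{ free}.\end{cases}$$
Put $\Delta=\max_j\delta_j$ and $F_j=\sum_{l\ne j}\kappa(w_j,w_l)\delta_l$. Let $I_j=F_j$ for $j\in M$, and $I_j=F_j+|\bar R(w_j)|$ for free $j$. We write $D^+$ for the upper right derivative in time.

**Lemma 5 (Local contraction).** *Suppose $\delta_a\le b^{-10}$ for all $a\in M$. Then free students satisfy*
$$\dot v_j=\bar R(w_j)-v_j+O(F_j),\qquad\dot w_j=\nabla\langle v_j,\bar R\rangle(w_j)+O(b|v_j|F_j).\tag{12}$$
*There is a constant $C_0$ such that, for every student $j$,*
$$\delta_j\ge C_0I_j\quad\Longrightarrow\quad D^+\delta_j\le-\delta_j/2.\tag{13}$$

*Proof.* By Lemma 1, student $l$ contributes $O(\delta_l\kappa(y,w_l))$ to $R(y)-\bar R(y)$, and $O(b\,\delta_l\kappa(y,w_l))$ to its gradient. Since $k(0)=1$ and $k'(0)=0$, this gives (12), and hence (13) for free students.

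For $a\in M$, we have
$$\dot v_a=-v_a+v_a^*k(w_a,u_a)+E_a(w_a)+O(F_a),$$
$$\dot w_a=\langle v_a,v_a^*\rangle\nabla k(w_a,u_a)+\nabla\langle v_a,E_a\rangle(w_a)+O(bF_a).$$
The explicit terms vanish at equilibrium. Write $w_a=\exp_{\bar w_a}(\zeta/b)$. In the coordinates $(v_a,\zeta)$, their Jacobian is $-\mathrm{diag}(I,h_0|v_a^*|^2I)+O(b^{-8})$. This follows from Lemma 1, because $E_a$ is tiny in $C^2$ near $u_a$. Therefore
$$D^+|v_a-\bar v_a|\le-|v_a-\bar v_a|+O(b^{-8}\delta_a+F_a),$$
$$D^+|\zeta|\le-h_0|v_a^*|^2|\zeta|+O(b^{-8}\delta_a+b^2F_a).$$
Since $h_0\asymp b^2$, (13) follows. ∎

Call a state *ready for $M$* if three conditions hold:

- the students in $M$ differ from their teacher nodes by tiny amounts;
- the free directions differ from their initial values by tiny amounts;
- all fan-out vectors are $O(1)$.

Write $\rho=|\bar R(w_i)|$, $\rho_0=|\bar R(w_i^0)|$ and $\lambda_0=\lambda(\theta_0)$. From now on, $(\theta,\omega)$ are the coordinates of $w_i$ about $u_p$.

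**Lemma 6 (One student moves).** *Start at time $0$ from a state ready for $M$. There is a time*
$$t_1=\frac{1+o(1)}{2\lambda_0^2\rho_0^2}$$
*up to which $w_i\in\mathcal T$, the other free directions move by tiny amounts, and $\delta_a$ stays tiny for $a\in M$. Moreover, $w_i=w_i^0+o(1)$ up to a time $(1-o(1))t_1$.*

*At time $t_1$ we have $v_i=\bar R(w_i)+o(\rho)$, and $\delta_j=o(\rho)$ for $j\ne i$. At that time, $\rho=b^{-3}$ if $p\notin M$, and $\theta=r/b$ if $p\in M$.*

*Proof.* The *site* of a student is $\bar w_j$ if $j\in M$, and $w_j^0$ otherwise. By Lemmas 2–4 and (7), we can choose $\gamma>0$ such that the following hold whenever $w_i\in\mathcal T$ and all other students are within $b^{-10}$ of their sites.

- We have $\kappa\le e^{-2\gamma N}$ for every pair of students, except the pair $(i,p)$ when $p\in M$.
- For free $j\ne i$, we have $|\bar R(w_j)|+|\nabla\bar R(w_j)|\le e^{-2\gamma N}\rho_0$.

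We also choose $\gamma$ so that the exceptional pair obeys the first bound while $w_i$ is within $b^{-10}$ of $w_i^0$.

**Relaxation.** Consider $0\le t\le2b^3$, for as long as $\delta_a\le b^{-10}$ on $M$ and all free directions are within $b^{-10}$ of their sites. Then $F_j\lesssim e^{-2\gamma N}\Delta$ for all $j$, and $|\bar R(w_j)|\le2\rho_0$ for free $j$. Applying (13) to the indices that attain $\Delta$ gives
$$\Delta\lesssim e^{-t/2}+\rho_0 .$$
Thus every $F_j$ is tiny, and so is the speed of every free direction. By (13), $\delta_a$ stays tiny on $M$. The assumed conditions therefore persist until time $2b^3$.

For $t\ge b^3$ we have $\Delta\lesssim\rho_0$. Hence $I_j\lesssim e^{-2\gamma N}\rho_0$ for $j\ne i$. Also, $z=v_i-\bar R(w_i)$ satisfies $\dot z=-z+\text{tiny}\cdot\rho_0$. At time $2b^3$, it follows that $\delta_j\lesssim e^{-2\gamma N}\rho_0$ for $j\ne i$, and that $z$ is a tiny multiple of $\rho_0$.

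**Travel.** Let $t_1$ be the first time at which $\rho=b^{-3}$ or $\theta=r/b$. If $p\notin M$, the first event comes first, because $k(r/b)=b^{-o(1)}$. If $p\in M$, then $\rho$ is tiny throughout. We claim that the following hold on $[2b^3,t_1]$:

- (a) $w_i\in\mathcal T$, and the other free directions are within $b^{-10}$ of their sites.
- (b) $|z|\le\rho/(b\theta)$. If $p\in M$, also $\delta_p\le\rho/(b\theta)$.
- (c) $\delta_j\le e^{-\gamma N}\rho$ for all remaining $j\ne i$.

They hold strictly at time $2b^3$. While they hold, Lemma 5 applies. Since $b\theta\,\kappa(\theta)\to0$ uniformly for $b\theta\ge r$,
$$F_i\lesssim(\kappa(\theta)+e^{-2\gamma N})\rho=o(\rho/(b\theta)).$$
The same bound holds for $F_p$ if $p\in M$. By (9) and (12),
$$\dot w_i=-\lambda\rho^2\big(\nabla\theta+O(1/(b\theta))\big),\qquad\dot\rho=(1+o(1))\lambda^2\rho^3.\tag{14}$$
So $\theta$ decreases, $\rho$ increases, and the right sides in (b) and (c) increase.

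Since $\lambda^2\rho^2\lesssim b^{-2}$, we have
$$\dot z=-z+O(F_i+\lambda^2\rho^3)=-z+o(\rho/(b\theta)).$$
Together with (13), this shows that (b) cannot fail first. For the indices in (c), $I_j\lesssim e^{-2\gamma N}\rho$, so (c) cannot fail first either.

By (14), the total change of $\omega$ is
$$O\Big(\int_{r/b}^{\pi}\frac{d\theta}{b\theta^2}\Big)=O(1/r),$$
and $\int\rho^2dt\le2\int d\theta/\lambda=o(1)$. By (12), the other free directions have speed $\text{tiny}\cdot\rho^2$, so they move by tiny amounts. Thus (a) persists too, and the claim is proved.

**Timing.** By (14), $dt=(1+o(1))\,d\rho/(\lambda^2\rho^3)$ and $d\log\rho=-(1+o(1))\lambda\,d\theta$. While $\rho$ grows to $b^2\rho_0$, the direction $w_i$ moves by $O(\log b/b^2)$ and $\lambda\sim\lambda_0$. This takes time $(1+o(1))/(2\lambda_0^2\rho_0^2)$. Since $\lambda\gtrsim\lambda_0/b$ throughout, the rest of the travel takes only an $O(b^{-2})$ fraction of that time. ∎

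### 5.2 Theorem 1

*Proof.* The initial state is ready for $\emptyset$. We show that a direct round leads from a state ready for $M$ to a state ready for $M\cup\{p\}$.

Apply Lemma 6, and let $\theta_*$ be the value of $\theta$ at time $t_1$. Then $k(\theta_*)\asymp b^{-3}$, $r/b\le\theta_*=o(1)$, and $v_i=(v_p^*+o(1))k(\theta_*)$.

Consider the next $b^{10}$ units of time, for as long as $\theta\le2\theta_*$, $\delta_a\le b^{-10}$ on $M$, and the other free directions are within $b^{-10}$ of their sites. The students are then separated. As in the relaxation step, $\Delta$ stays bounded, all $F_j$ are tiny, $\delta_a$ stays tiny on $M$, and the other free directions move by tiny amounts.

Put $\beta=\langle v_i,v_p^*\rangle$. By (12),
$$\dot v_i=-v_i+v_p^*k(\theta)+\text{tiny},\qquad D^+\theta\le-\beta h(\theta)\sin\theta+\text{tiny}.$$
These relations keep the flow in the region where $\theta\le\theta_*$ and $\beta\ge\frac12|v_p^*|^2k(\theta_*)$. All the assumed conditions therefore persist. Since $h\ge k/2$, we have $\beta h\gtrsim b^{-6}$ in this region. So $\theta$ is tiny after time $b^9$, and $v_i-v_p^*$ is tiny after a further time $b^3$. The state is now ready for $M\cup\{p\}$.

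By Lemma 4 and (3),
$$\frac1{2\lambda_0^2\rho_0^2}\sim\frac1{2|v_p^*|^2k'(\theta_0)^2}\sim T_p .$$
The selected costs strictly increase from round to round, because each selected pair was available in the previous round. Hence the total duration of the earlier rounds is $o(T_p)$.

After round $m$, take the teacher itself as the equilibrium, so that $\bar R=0$. Lemma 5 holds with the same proof. Count time from the end of that round. The relaxation argument now gives $\Delta\lesssim e^{-t/2}$, keeps each winner's $\delta_a$ tiny, and bounds the speed of each free direction by $\text{tiny}\cdot e^{-t}$. These speeds have tiny integrals, so the argument applies for all time. This proves parts 1 and 2.

At any time, all students but at most one are within $o(1)$ of distinct sites. The remaining one is in $\mathcal T$ or within $o(1)$ of $u_p$, and by Lemma 2 it avoids those sites. This proves part 3. ∎

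### 5.3 Theorem 2

*Proof.* The rounds before the eclipse are direct. By Section 5.2, the flow reaches a state ready for their learned set $M$. Apply Lemma 6 with $p=a_1\in M$. At time $t_1$, student $i$ is at angle $r/b$ from $u_p$, and the winner of $p$ is at a tiny angle from $u_p$. ∎

### 5.4 Theorem 3

*Proof.* Now $i$ is the only free student, and $p\in M$. Let $\bar J$ be the loss at the equilibrium of Lemma 3, with $v_i=0$. Then $\bar J=\frac12(v_{a_q}^*)^2+\text{tiny}$. Define a half-annulus behind $u_p$, and a compact set of states:
$$\Omega=\{b^{-4}\le\theta\le2r/b,\ \langle\omega,\nu_p\rangle\le0\},\qquad\mathcal K=\{w_i\in\Omega,\ \Delta\le b^{-10}\}.$$
By Lemmas 2 and 6, the state at time $t_1$ is in the interior of $\mathcal K$. We show that its loss is smaller than the loss anywhere on $\partial\mathcal K$.

**Expansion of the loss.** Put $f_i=v_i\phi_{w_i}$, and $f_a=v_a\phi_{w_a}-\bar v_a\phi_{\bar w_a}$ for $a\in M$. As in (6), $\|f_j\|\asymp\delta_j$.

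The output is scalar, so criticality gives $\bar R(\bar w_a)=0$ and $\nabla\bar R(\bar w_a)=0$. By (7), the Hessian of $\bar R$ is tiny near each learned node. Therefore, on $\mathcal K$,
$$J-\bar J=\tfrac12\Big\|\sum_jf_j\Big\|^2-\sum_jv_j\bar R(w_j)=\tfrac12\Big\|\sum_jf_j\Big\|^2-v_i\bar R(w_i)+\text{tiny}\cdot\Delta^2.\tag{15}$$
At time $t_1$, Lemmas 4 and 6 and (3) give
$$\bar J-J=(\tfrac12+o(1))\rho^2\asymp A^2b^2e^{-r^2/4}=A^2b^{2-o(1)}.\tag{16}$$

**A lower bound on the quadratic term.** Let $\varepsilon=\min(\theta,1/b)$ and $\mu=(b\varepsilon)^3\ge b^{-9}$. Put $X=w_i^Tx$, and write
$$w_p^Tx=X\cos\theta'+Y'\sin\theta',\qquad\bar w_p^Tx=X\cos\theta''+Y''\sin\theta''.$$
On $\mathcal K$, both $w_p$ and $\bar w_p$ are within $2b^{-11}$ of $u_p$. Hence $\theta',\theta''\sim\theta$. The standard Gaussians $Y',Y''$ are independent of $X$, and their correlation tends to $1$.

Consider the event that $b+\varepsilon/2\le X\le b+\varepsilon$ and $Y',Y''\le-2$. Its probability is $\gtrsim\varepsilon e^{-N}$. On it, both $w_p$ and $\bar w_p$ are inactive, so $f_p=0$. Therefore
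$$\|f_i+f_p\|^2\gtrsim v_i^2\varepsilon^3e^{-N}/\ell\asymp\mu v_i^2.$$
We also have $\|f_i+f_p\|\ge\|f_p\|-|v_i|$. Combining the two bounds gives $\|f_i+f_p\|^2\gtrsim\mu(\delta_i^2+\delta_p^2)$.

For every other pair of students, Lemma 1 gives $|\langle f_j,f_l\rangle|\le\text{tiny}\cdot\delta_j\delta_l$. So for some constant $c_0>0$, (15) yields
$$J-\bar J\ge c_0\mu\Delta^2-\Delta|\bar R(w_i)|\ge-\frac{\bar R(w_i)^2}{4c_0\mu}.\tag{17}$$

**The boundary.** On $\Omega$, $\bar R$ is tiny. If $\Delta=b^{-10}$, the first inequality in (17) therefore gives $J>\bar J$. It remains to bound $\bar R^2/\mu$ on $\partial\Omega$.

Along a ray from $u_p$, the angle to $u_{p^+}$ has derivative $-\langle\omega,\nu_p\rangle+O(\theta)$. Let $\lambda_+\asymp b^2$ be the value of $\lambda$ at that angle. By (9),
$$\partial_\theta\log|G_{p^+}|=\lambda_+\langle\omega,\nu_p\rangle+O(b^2\theta+1).\tag{18}$$
It follows that $|E_p|\le Ae^{O(r^2)}=Ab^{o(1)}$ whenever $\theta\le2r/b$ and $\langle\omega,\nu_p\rangle\le0$. The boundary has three parts.

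*Outer part: $\theta=2r/b$.* Here $\mu=1$. By (3), (10) and (11), $|G_p|\lesssim Abe^{-r^2/2}$. Hence
$$\bar R^2/\mu\lesssim A^2\big(b^2e^{-r^2}+b^{o(1)}\big).$$

*Flat part: $\langle\omega,\nu_p\rangle=0$.* By (18),
$$|E_p(w_i)-E_p(u_p)|\le Ab^{o(1)}(b^2\theta^2+\theta).$$
By (10), $\langle\omega,\xi_p\rangle=O(Ab^{-2})$. Using (11), $|k'|\le h_0\theta$ and $1-k\le h_0\theta^2/2$, we get the same bound for $|G_p(w_i)-G_p(u_p)|$. Also, $\bar R(u_p)$ is a tiny multiple of $A$, since $\bar R$ and its gradient vanish at $\bar w_p$. Hence
$$\bar R^2/\mu\le A^2b^{o(1)}\,\frac{(b\theta)^4+\theta^2}{\min(1,b\theta)^3}\le A^2b^{1+o(1)}.$$

*Inner part: $\theta=b^{-4}$.* On the ball of this radius, Lemma 4 gives
$$\nabla E_p=-\lambda_+G_{p^+}\nabla\angle(\cdot,u_{p^+})+O(A).$$
The explicit term has derivative $O(b^4A)$, so $\nabla E_p$ varies by $O(A)$ on the ball. By (7) and (10), $\nabla G_p$ varies by $O(A/b)$. Both $\bar R$ and its gradient vanish at $\bar w_p$, so $|\bar R|\lesssim Ab^{-4}$. Hence $\bar R^2/\mu\lesssim A^2b$.

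All three bounds are $o(A^2b^2e^{-r^2/4})$. By (16) and (17), the loss on $\partial\mathcal K$ exceeds the loss at time $t_1$. Since the loss never increases, the flow stays in $\mathcal K$, where $J=\bar J+o(1)$. The minimum of $J$ over $\mathcal K$ is attained in its interior, and is a local minimum with positive loss.

**Every teacher has such initializations.** Relabel the teacher so that $u_1,u_m$ is a closest pair. For $a<m$, place student $a$ very close to $u_a$. Place student $m$ on the great circle through $u_m$ and $u_1$, a small angle beyond $u_1$. Take this angle much larger than the offsets of the other students.

The first $m-1$ rounds then assign each student $a<m$ to node $a$. In the last round, the route $w_m^0,u_1,u_m$ is cheaper than the direct route, by strict superadditivity of $c$. As the small angle tends to zero, its cost tends to $c(u_1,u_m)$, while every other indirect route costs at least $2c(u_1,u_m)$ in the limit. So it is the unique cheapest route. All these inequalities are strict, and they hold on an open set. ∎

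### 5.5 Corollaries

*Proof of Corollary 1.* Almost surely, Assumption 1 holds and the costs of direct routes are distinct. If the initialization is not clear, some cheapest route is therefore indirect. Skipping its first teacher node cannot lower its cost. So (2) holds, with non-strict inequality, for some student $w$ and distinct teacher nodes $u,u'$.

In the notation of (5), with $B=s^2$, this says
$$-\cos\psi\ge\frac{st\,(t^2+s^2)}{2(1+t^2+s^2)}.$$
If $t<1/2$, then $w^Tu>3/5$. Otherwise $-\cos\psi\ge s/20\ge\alpha/40$.

A coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $\varepsilon\ge0$ with probability at most $e^{-D\varepsilon^2/2}$ [15]. The two events thus have probabilities at most $e^{-9d/50}$ and $e^{-(d-1)\alpha^2/3200}$. A union bound gives the second inequality of part 1. Theorem 1 and Fatou's lemma give the first.

For part 2, Theorems 1 and 3 show that the failure probability converges to the probability of an eclipse. Let $X_j/\sqrt d$ and $Y_j/\sqrt d$ be the components of $w_j^0$ in the directions of $u_1+u_2$ and $u_1-u_2$. As $d\to\infty$, these four variables converge to independent standard Gaussians.

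With probability tending to one, the student with the larger $X_j$ wins the first round. The sign of its $Y_j$ selects the teacher node $u$. For the other student $w$, with variable $Y$,
$$c(w,u')-c(w,u)=\frac{\pm2zY+o(1)}d,\qquad c(u,u')=\frac{z^2/4+o(1)}d ,$$
where the errors vanish in probability as $d\to\infty$. The sign is asymptotically independent of $Y$. So the probability of (2) tends to $\mathbb P(\mathcal N(0,1)>z/8)$. ∎

*Proof of Corollary 2.* By Theorem 1, pruning keeps exactly the winners. Removing the other students changes none of the cheapest routes, which proves the first statement.

The second is the classical monotonicity of stable matchings [16], for which we give a short argument. Scan the student-teacher pairs by increasing angle. Run the greedy matching both on all students and on $S$. Two properties are maintained:

- a teacher node unmatched in the full run is unmatched in the run on $S$;
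- a student free in the run on $S$ is free in the full run.

Indeed, suppose one run accepts a pair in a way that would break one property. The other property then forces the other run to accept that pair too. Hence $\theta_a^S\ge\theta_a$. Since the angles are distinct, equality forces $j(a)\in S$. ∎

*Proof of Corollary 3.* As $d\to\infty$, the numbers $\sqrt d\,u_a^Tw_j^0$ converge to independent Gaussians, so their order becomes uniformly random. We may therefore use independent exponential edge costs of mean one. This model and its memorylessness argument are studied for $n=m$ in [17].

Index the rounds by $l=0,\dots,m-1$, and let $L_l$ be the cost selected in round $l$. The increments $L_l-L_{l-1}$ are independent exponentials with rates $q_l=(m-l)(n-l)$.

Only a student matched in a round $s<t$ can outrank the winner of round $t$. Given the greedy history, its cost to the teacher node of round $t$ is $L_s$ plus an independent exponential of mean one. The expected mean rank is therefore
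$$\frac1m\sum_{0\le s<t<m}\Big(1-\prod_{l=s+1}^t\frac{q_l}{q_l+1}\Big).$$
When $n/m\to\chi>1$, we have $\sum_l1/q_l=O(\log m/m)$. Each summand is thus $(1+O(\log m/m))\sum_{l=s+1}^t1/q_l$. A given $l$ occurs for $l(m-l)$ pairs $(s,t)$. The limit is
$$\lim_{m\to\infty}\frac1m\sum_{l<m}\frac l{n-l}=\int_0^1\frac{x\,dx}{\chi-x}=\chi\log\frac\chi{\chi-1}-1 .\qquad∎$$
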